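\documentclass[11pt,a4paper]{article}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage{enumerate}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\clo}{clo}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\Var}{Var}
\newcommand{\lk}[1]{\leftrightarrow_{#1}}

\begin{document}

\title{Diffusion in large networks under strict aggregation:\\ reachability and irreducibility without richness}
\author{Claude}
\date{Autonomous unpublished manuscript}
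\maketitle

\begin{abstract}
We study the diffusion model of Grabisch, Rusinowska and Venel, with a strict aggregation function, on an arbitrary infinite connected network of bounded degree. We determine which finite patterns of active and inactive agents can be reached from a given configuration, with no richness assumption. If the network is not a caterpillar, a reachable pattern lying within distance $R$ of a fixed agent can be reached in at most $7R+C$ stages, where $C$ depends on the network, the agent and the initial configuration. No constant below $7$ works for all such networks. For each infinite set in the decomposition given by these authors, we deduce a necessary and sufficient condition for irreducibility with respect to finite patterns. We then classify the $\phi$-irreducible classes for all $\sigma$-finite measures $\phi$. They are countable, and their configurations have a finite frontier. The uncountable sets of the decomposition are never $\phi$-irreducible, which corrects an earlier statement. An example shows that polarization can persist under strict aggregation.
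\end{abstract}

\noindent{\bf JEL Classification}: C7, D7, D85

\medskip

\noindent{\bf Keywords}: diffusion, countable network, aggregation function, reachability, irreducibility, polarization

\section{Introduction}

Many models of the spread of an opinion or a technology rest on imitation of neighbors. Imitation is deterministic in the threshold models of \cite{gra78} and \cite{mor00}. It is random in the voter model of \cite{hl75} and in the model of influence of \cite{gr13}, where the probability of adopting an action is an aggregation function of the actions of others.

The present paper builds on \cite{grv20}, henceforth GRV, who let this last mechanism operate on a countably infinite network. For strict aggregation functions, they sort configurations according to whether each status is held by no agent, by finitely many or by infinitely many. Their main theorem states that the resulting sets, which we call \emph{basic sets}, are $\phi$-irreducible when the network is bipartite and \emph{rich}. Richness requires infinitely many complex stars, and requires that every partial configuration can be stored on neighboring agents. A nonbipartite network is covered if it has a rich spanning bipartite subnetwork. The journal version \citep{grv22} asks for only one complex star, and keeps the storing requirement.\footnote{For the journal version we rely on its abstract. Statement numbers, and our remarks on statements and proofs, refer to the arXiv version.} This is the strongest result we know of.

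\medskip

We ask what can be said with no such hypothesis: \emph{On a given network, what can the diffusion reach, how fast, and what are its irreducible classes?}

Two notions of irreducibility have to be kept apart. One may ask that every finite pattern be reachable, or that every set of positive measure be reachable. We call the first property \emph{local irreducibility}; the second is $\phi$-irreducibility. The constructions of GRV concern the first. Their passage to the second is not valid, and the conclusion fails already on $\ZZ^2$ (Example~\ref{ex:density}). We treat both notions.

\medskip

Several of our tools come from earlier work. Tracing statuses backward in time is the duality of the voter model \citep{hl75}. Keeping a status alive by oscillation, and producing statuses at a branching agent, are ideas of GRV. The resulting problem resembles pebble motion on graphs \citep{kms84,fns12}, although our tokens may merge and are never allowed to stand still. Our singularity argument is in the spirit of the theorem of \cite{kak48} on product measures. Absorbing sets defined by spatial averages, like the one behind Example~\ref{ex:density}, are studied for particle systems by \cite{att26}.

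\medskip

Our findings are as follows. All of them assume a strict aggregation function.

1) We characterize the reachable finite patterns, on every network and from every initial configuration (Theorems~\ref{th:reach} and~\ref{th:cat}). Unless the network is a caterpillar, a pattern is reachable exactly when that particular pattern can be stored and the statuses it uses are initially present, on the appropriate sides in the bipartite case. A pattern of radius $R$ then needs at most $7R+O(1)$ stages, and the constant $7$ is optimal over these networks.

2) We give a necessary and sufficient condition for each infinite basic set to be locally irreducible (Theorem~\ref{th:irr}). Sufficiency for bipartite networks with a complex star is the case treated by \cite{grv22}, and we do not claim it as new. For nonbipartite networks, the storing requirement alone is necessary and sufficient, and it is strictly weaker than having a rich bipartite subnetwork. For the countable basic sets, our condition makes every single configuration reachable.

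3) We find all $\phi$-irreducible classes, for every network and every $\sigma$-finite $\phi$ (Theorem~\ref{th:phi}). They are countable, and no uncountable basic set is $\phi$-irreducible.

\medskip

Section~\ref{sec:frame} sets up the model. Sections~\ref{sec:reach}, \ref{sec:irr} and~\ref{sec:phi} present the three groups of results, and Section~\ref{sec:conc} concludes. The longer proofs are in Appendices~\ref{appA} to~\ref{appE}.

\section{The framework}\label{sec:frame}

\subsection{Countable networks}

A \emph{network} $(\cX,\sim)$ is a countably infinite, connected, undirected graph without loops, with degrees bounded by some $\gamma$. Its nodes are the agents. We write $\Gamma(x)$ for the set of neighbors of $x$, $\Gamma(S)=\bigcup_{x\in S}\Gamma(x)$, $d$ for the graph distance, and $B(x,R)=\{y: d(x,y)\le R\}$.

The \emph{parts} of a bipartite network are its two sides $\cX_e$ and $\cX_o$. A nonbipartite network has the single part $\cX$. For a part $P$, let $P^n$ be the part in which the walks of length $n$ from $P$ end. Thus $P^n=P$, unless the network is bipartite and $n$ is odd.

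A \emph{caterpillar} is a tree made of a path $(v_i)_{i\in I}$, called its spine, and possibly of leaves attached to the spine. It is \emph{one-way} if $I=\NN$ and \emph{two-way} if $I=\ZZ$. By Proposition~5 of GRV, the caterpillars are the bipartite networks with no complex star, so we shall not need the latter notion.

A \emph{configuration} $\omega\in\Omega=\{0,1\}^{\cX}$ gives each agent a status, $1$ (active) or $0$ (inactive). We identify it with its set of active agents, and give $\Omega$ the product $\sigma$-field. A \emph{pattern} is a map $q:S\to\{0,1\}$ with $S\subset\cX$ finite. The cylinder $q^+$ is the set of configurations extending $q$. If $\omega\in q^+$, we call $q$ a \emph{pattern of} $\omega$.

\begin{definition}[GRV]
A pattern $q:S\to\{0,1\}$ is \emph{storable} if there is a map $\theta:S\to\cX$, called a storing function, with $\theta(x)\sim x$ for all $x$, and $\theta(x)\ne\theta(y)$ whenever $q(x)\ne q(y)$.
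\end{definition}

We say that the network has the \emph{storing property} if all patterns are storable.

\subsection{Definition of the diffusion process}

Throughout the paper, $A$ is a \emph{strict aggregation function}. It is defined on the $0$-$1$ vectors of length at most $\gamma$ and is nondecreasing in each coordinate. It satisfies $A(0,\dots,0)=0$, $A(1,\dots,1)=1$, and $0<A(z)<1$ for nonconstant $z$. We fix $\varepsilon>0$ such that $\varepsilon\le A(z)\le1-\varepsilon$ for all nonconstant $z$.

Order each neighborhood, and let the $U_t(x)$, $t\ge1$, $x\in\cX$, be independent and uniform on $(0,1)$. The diffusion is the Markov chain defined by
\begin{equation}\label{eq:dyn}
\omega_t(x)=1\iff U_t(x)<A\big(\omega_{t-1}|_{\Gamma(x)}\big).
\end{equation}
Its kernel is denoted by $K$. Two copies driven by the same variables remain ordered if they are ordered initially.

The \emph{closure}, \emph{interior} and \emph{frontier} of $X\subseteq\cX$ are
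\[
\clo X=\Gamma(X),\qquad \inte X=\{x:\Gamma(x)\subseteq X\},\qquad \partial X=\clo X\setminus\inte X .
\]
We call $Z$ a \emph{successor} of $X$ if $\inte X\subseteq Z\subseteq\clo X$. This means that each agent has in $Z$ the status that one of its neighbors has in $X$. The chain always moves to a successor. If $\partial X$ is finite, every successor of $X$ has positive probability.

\subsection{Properties and first results}

All sets of configurations considered are measurable. A set $\cB$ is \emph{reachable} from $\omega$ if $K^n(\omega,\cB)>0$ for some $n\ge1$. A set $\cA$ is \emph{absorbing} if $K(\omega,\cA)=1$ for all $\omega\in\cA$.

\begin{definition}
A set $\cA$ is \emph{locally irreducible} if, for every pattern $q$ with $\cA\cap q^+\ne\varnothing$, the set $\cA\cap q^+$ is reachable from every $\omega\in\cA$.
\end{definition}

This is open set irreducibility \citep{mt93} relative to $\cA$.

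\begin{definition}
Let $\phi$ be a $\sigma$-finite measure with $\phi(\cA)>0$. The set $\cA$ is \emph{$\phi$-irreducible} if every $\cB\subseteq\cA$ with $\phi(\cB)>0$ is reachable from every $\omega\in\cA$. If $\cA$ is also absorbing, it is a \emph{$\phi$-irreducible class}.
\end{definition}

GRV use a measure conditioned on $\cA$. Since our $\phi$ is arbitrary, every such choice is covered.

The \emph{profile} of a configuration records, for each part and each status, whether the number of agents of that part with that status is zero ($0$), positive and finite ($F$), or infinite ($\infty$). A part is \emph{mixed} if both statuses occur infinitely often in it.

A \emph{basic set} consists of all configurations with a given profile, up to exchange of the two sides in the bipartite case. These are the fifteen sets of Theorem~1 of GRV and the five sets of their Theorem~3. A basic set is finite when all parts are constant, and uncountable exactly when some part is mixed. If its profiles contain no $F$, it is absorbing by the next lemma. Following GRV, we call the other basic sets \emph{transient}.

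\begin{lemma}[cf.\ GRV, Proposition 10]\label{lem:pers}
Suppose that a status is held by no agent (respectively, finitely many, infinitely many agents) of a part $P$. At the next stage it is almost surely held by no agent (respectively, finitely many and possibly none, infinitely many agents) of $P^1$.
\end{lemma}

\begin{proof}
Only neighbors of its holders can take the status, and they do so independently, each with probability at least $\varepsilon$. A set $S$ is infinite if and only if $\Gamma(S)$ is infinite.
\end{proof}

Reachability can be expressed with tokens. A \emph{token} has a fixed status and moves to a neighboring agent at every stage. A \emph{motion} is a family of tokens in which two tokens of different statuses never occupy the same agent at the same stage. At each stage, a motion displays a status on every occupied agent. For patterns $p,q$, we write $p\lk{n}q$ if some motion displays exactly $p$ at stage $0$ and exactly $q$ at stage $n$.

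Motions can be reversed, so $\lk{n}$ is symmetric. They can be concatenated, duplicating tokens if necessary, so $p\lk{n}q\lk{m}r$ implies $p\lk{n+m}r$. If $p\lk{n}q$ with $n\ge1$, then $p$ and $q$ are storable. If $q$ is storable, then $q\lk{2}q$.

\begin{lemma}\label{lem:motion}
$K^n(\omega,q^+)>0$ if and only if $p\lk{n}q$ for some pattern $p$ of $\omega$.
\end{lemma}

\begin{proof}
Given a motion, each agent occupied at stage $t$ has a neighbor displaying the same status at stage $t-1$. If that neighbor does hold the status, the agent takes it with probability at least $\varepsilon$. Finitely many agents are involved, so the process follows the motion with positive probability. Conversely, consider a sequence of successors leading from $\omega$ to $q^+$. Trace each agent in the domain of $q$ backward, through neighbors holding its status. These walks form a motion.
\end{proof}

Write $X\approx Z$ if the symmetric difference $X\triangle Z$ is finite. When $\partial X$ is finite, put
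\[
\cC(X)=\{Z: Z\approx X\text{ or }Z\approx\clo X\}.
\]
The second part of the next result leads from patterns to whole configurations.

\begin{proposition}\label{pro:exact}
\begin{enumerate}[(i)]
\item The sets $\cC(X)$ are countable and absorbing, and they partition the configurations with finite frontier.
\item Let $\partial X$ be finite and $Z\approx X$. Suppose that for every pattern $q$ of $Z$ there is an even $m\ge2$ with $K^m(X,q^+)>0$. Then $\{Z\}$ is reachable from $X$.
\end{enumerate}
\end{proposition}
(see proof in Appendix~\ref{appA})

\section{Arbitrary networks: Reachable patterns}\label{sec:reach}

\subsection{Networks other than caterpillars}

A pattern $q$ is \emph{available} from $\omega$ at stage $n$ if, for every part $P$, each status used by $q$ on $P^n$ occurs in $\omega$ on $P$. This depends on $n$ only through its parity, and it is automatic if $\omega$ is nonconstant on each part. By Lemma~\ref{lem:motion}, if $n\ge1$ and $K^n(\omega,q^+)>0$, then $q$ is storable and available at stage $n$.

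\begin{theorem}\label{th:reach}
\begin{enumerate}[(i)]
\item Suppose that the network, bipartite or not, is not a caterpillar. For every configuration $\omega$ and agent $o$, there is a constant $C$ such that, for all $R\in\NN$, all patterns $q$ with domain in $B(o,R)$ and all $n\ge 7R+C$,
\[
K^n(\omega,q^+)>0\iff q\text{ is storable and available from $\omega$ at stage }n .
\]
\item The constant $7$ cannot be lowered. There are a tree with the storing property which is not a caterpillar, an agent $o$, and a configuration $\omega$ nonconstant on each side, with the following property. For every $R\ge3$, some pattern $q_R$ with domain in $B(o,R)$ satisfies $K^n(\omega,q_R^+)=0$ for all $n<7R-13$.
\end{enumerate}
\end{theorem}
(see proof in Appendix~\ref{appB})

\medskip

The procedure of GRV sets the agents one after the other. The bound above does not involve the size of the pattern, which may be exponential in $R$. The theorem also applies when the storing property fails.

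\begin{example}
Attach two leaves $\alpha,\beta$ to the origin of the grid $\ZZ^2$. GRV (Example~7) observe that $\alpha$ and $\beta$ always agree after one stage. Every pattern which does not give them different statuses is storable: send $\alpha$ and $\beta$ to the origin, send $(-k,0)$ to $(-k-1,0)$ for $k\ge1$, and shift all other agents by $(1,0)$. Hence, from a configuration which is nonconstant on each side, their obstruction is the only one.
\end{example}

\subsection{Caterpillars}

On a caterpillar, give \emph{position} $i$ to $v_i$ and to the leaves off the spine that are attached to it. Distinct agents with the same side and position are leaves with a common neighbor, so a storable pattern cannot give them different statuses. The \emph{word} of a storable pattern on one side is obtained by reading its statuses by increasing position and deleting consecutive repetitions. For instance, $0,0,1,1,0$ gives $010$.

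\begin{theorem}\label{th:cat}
Let the network be a caterpillar, $\omega$ a configuration, $q$ a pattern and $n_0\in\{0,1\}$. The following are equivalent:
\begin{enumerate}[(a)]
\item $K^n(\omega,q^+)>0$ for some $n\ge1$ with $n\equiv n_0\pmod 2$;
\item $K^n(\omega,q^+)>0$ for all large $n$ with $n\equiv n_0\pmod 2$;
\item $q$ is storable and, for each side $P$, some storable pattern of $\omega$ on $P$ has the same word as the restriction of $q$ to $P^{n_0}$.
\end{enumerate}
\end{theorem}
(see proof in Appendix~\ref{appC})

\section{Arbitrary networks: Locally irreducible sets}\label{sec:irr}

\subsection{Conditions on graphs}

For two families of networks, the storing property is easy to decide. The first assertion below is proved as Proposition~6 of GRV.

\begin{proposition}\label{pro:store}
Every regular network has the storing property. A tree has the storing property if and only if it has a perfect matching.
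\end{proposition}
(see proof in Appendix~\ref{appA})

\medskip

Passing to a bipartite subnetwork may destroy the property, however the subnetwork is chosen.

\begin{example}\label{ex:tri}
Add to $\ZZ^2$ two disjoint triangles $a_ib_ic_i$, $i=1,2$, and link each $a_i$ to the origin $o$. Shifting the grid and rotating the triangles gives an injective storing function for all patterns.

A connected spanning bipartite subnetwork keeps both links $oa_i$ and exactly two links of each triangle. If it omits some $b_ic_i$, then $b_i$ and $c_i$ are leaves with a common neighbor, and the storing property fails. Otherwise, up to renaming, it has two pendant paths $o\,a_i\,c_i\,b_i$. Make $a_1,b_2$ active and $a_2,b_1$ inactive. A storing function must satisfy $\theta(b_i)=c_i$, hence $\theta(a_1)=\theta(a_2)=o$, which is not allowed.
\end{example}

\subsection{Main result}

\begin{theorem}\label{th:irr}
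Let $\cA$ be an infinite basic set of an arbitrary network.
\begin{enumerate}[(i)]
\item If the profiles of $\cA$ contain no $F$, then $\cA$ is locally irreducible if and only if the network has the storing property and is not a two-way caterpillar.
\item If $\cA$ is transient, then it is locally irreducible if and only if the network has the storing property and is not a caterpillar.
\item If $\cA$ is countable, then it is locally irreducible if and only if $\{\omega'\}$ is reachable from $\omega$ for all $\omega,\omega'\in\cA$. In that case it is $\phi$-irreducible for every $\sigma$-finite $\phi$ with $\phi(\cA)>0$.
\end{enumerate}
\end{theorem}
(see proof in Appendix~\ref{appD})

\medskip
\noindent Three consequences are worth noting.
\begin{itemize}
\item On a nonbipartite network, local irreducibility of any infinite basic set is equivalent to the storing property. This covers Example~\ref{ex:tri}, which has no rich spanning bipartite subnetwork, whatever the number of complex stars required.
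\item A complex star is not necessary for the absorbing basic sets. They are all locally irreducible on the half-line $\NN$, whereas the infinite ones are not on the line $\ZZ$.
\item All basic sets are locally irreducible on every regular network other than $\ZZ$. On a tree, this holds exactly when the tree has a perfect matching and is not a caterpillar.
\end{itemize}

\section{Arbitrary networks: $\phi$-irreducible classes}\label{sec:phi}

For uncountable sets, local irreducibility does not give $\phi$-irreducibility.

\begin{example}\label{ex:density}
On $\ZZ^2$, let $\phi$ be the uniform product measure, as in GRV. Let $\cA$ be the basic set in which both sides are mixed, and take $X\in\cA$ of density zero. At stage $n$ the active set is contained in $\clo^nX$, which has density zero. The configurations of density $1/2$ have full measure, yet they cannot be reached from $X$.
\end{example}

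The step that fails in Appendix~C of GRV is the deduction that a closed set of positive measure contains a finite cylinder. We show that no other choice of $\phi$ repairs the statement, and we find the actual classes.

\begin{definition}
Let $\partial X$ be finite. The \emph{core} $\cC^*(X)$ is the set of all $Z\in\cC(X)$ such that:
\begin{enumerate}
\item[(C1)] every pattern of $Z$ is storable;
\item[(C2)] the profile of $Z$ contains no $F$;
\item[(C3)] if the network is a caterpillar, every pattern of $Z$ on one side has a word of length at most $2$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{th:phi}
Consider an arbitrary network and a $\sigma$-finite measure $\phi$ on $\Omega$.
\begin{enumerate}[(i)]
\item If $\partial X$ is infinite, then for $K(X,\cdot)$-almost every $Z$, all the measures $K^n(Z,\cdot)$, $n\ge0$, are singular with respect to $\phi$.
\item If $\partial X$ is finite, then $\cC^*(X)$ is nonempty and absorbing, and each of its elements is reachable from each element of $\cC(X)$.
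\item An absorbing set $\cA$ with $\phi(\cA)>0$ is a $\phi$-irreducible class if and only if there is $X$ with finite frontier such that $\cA\subseteq\cC(X)$ and $\phi(\cA\setminus\cC^*(X))=0$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:phi}
\begin{enumerate}[(i)]
\item No uncountable basic set is $\phi$-irreducible, whatever the network and the measure $\phi$.
\item A bipartite network with a finite number $e$ of ends has exactly $(4^e+2^e)/2$ cores.
\end{enumerate}
\end{corollary}
(see proofs in Appendix~\ref{appE})

\medskip

Here the number of ends is the supremum of the number of infinite components left by deleting a finite set of agents. On the grid $\ZZ^k$ with $k\ge2$ we have $e=1$, and the three cores are $\{\varnothing\}$, $\{\cX\}$ and $\{\cX_e,\cX_o\}$. With several ends, there are cores in which different regions hold different statuses. Such a division can be stable, contrary to the conclusion of GRV that strict aggregation excludes polarization even in a weak sense.

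\begin{example}
Take the $7$-regular tree and $0<\alpha\le1/28$. Let $A$ equal $\alpha$ when $1$ to $3$ neighbors are active, and $1-\alpha$ when $4$ to $6$ are. Start from a set $X$ which is one of the two components obtained by cutting a link, and let $D_t=\omega_t\triangle X$.

Let $N_P$ be the number of agents of side $P$ with at least three neighbors in $D_t$. Counting links in a forest gives $3N_P\le N_P+|D_t\cap P^1|$. So there are at most $|D_t|/2$ such agents in all. Any other agent has at most three neighbors whose current status differs from its own initial status, and thus belongs to $D_{t+1}$ with probability at most $\alpha$. This probability is zero unless the agent is in $\Gamma(D_t)$ or is an endpoint of the cut link. Hence
\[
\EE|D_{t+1}|\le\big(\tfrac12+7\alpha\big)\EE|D_t|+2\alpha\le\tfrac34\,\EE|D_t|+2\alpha .
\]
It follows that $\EE|D_t|\le8\alpha$, so $K^t(X,\{X\})\ge1-8\alpha$ for every $t$.
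\end{example}

\section{Concluding remarks}\label{sec:conc}

Under strict aggregation, there are exactly three obstructions to reaching a finite pattern. A status it needs may be missing, the pattern may not be storable, or the network may be a caterpillar on which the required word is missing. The $\phi$-irreducible classes are governed instead by the ways in which a finite frontier can divide the network. Neither answer depends on the values of the aggregation function.

We have not determined the probabilities of the long-run outcomes, nor which cores are recurrent. Nonstrict aggregation functions are also outside our results.

\appendix

\section{Proof of intermediate results}\label{appA}

\paragraph{Proof of Proposition~\ref{pro:exact}.}
(i) The maps $\clo$ and $\inte$ preserve $\approx$, and $\partial X$ is finite if and only if $\inte X\approx\clo X$. For every $X$,
\[
\clo\inte X\subseteq X\subseteq\inte\clo X\subseteq\clo\clo X .
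\]
If $\partial X$ is finite, the two extreme sets differ by finitely many agents, hence so do all four. Therefore $\clo X$ has a finite frontier and $\clo\clo X\approx X$. Thus $\clo$ is an involution on the $\approx$-classes with finite frontier, and each $\cC(X)$ is the union of the classes in one orbit. Each class is countable. Finally, if $\partial Z$ is finite, every successor of $Z$ is equivalent to $\clo Z$.

\smallskip

(ii) Choose a finite set $\Lambda\supseteq\partial Z\cup(X\triangle Z)$ such that all components of $\cX\setminus\Lambda$ are infinite. This is possible because deleting a finite set leaves finitely many components, and the finite ones can be added to the set. Let $q$ be the restriction of $Z$ to $\Lambda$. By Lemma~\ref{lem:motion}, there is a motion of even length $m\ge2$ from $q$ to a pattern of $X$, with one token starting from each agent of $\Lambda$. Let $V\supseteq\Lambda$ be the finite set of agents it visits, and let $\theta$ be a storing function for $q$.

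Put a token on every agent of the network, with the status of that agent in $Z$. Call it \emph{inner} if it starts in $\Lambda$, and \emph{outer} otherwise. Each outer token takes a shortest walk inside $\cX\setminus\Lambda$ to a link disjoint from $V$, and then oscillates on that link. Such a link exists because its component is infinite. All but finitely many tokens start on such a link, so all have arrived by some even stage $L$. The inner token of $x$ oscillates between $x$ and $\theta(x)$ until stage $L$, and then follows the given motion.

We check that this is a motion. An outer token never visits $\partial Z$, so at every even stage it stands on an agent whose status in $Z$ is its own. The same holds for inner tokens up to stage $L$. Consider an outer token together with a second token, which is either outer, or inner at a stage at most $L$. If they meet at an even stage, their statuses agree. If they meet at an odd stage, they come from neighbors of an agent outside $\partial Z$, so their statuses agree again. After stage $L$, inner tokens are in $V$ and outer tokens are not. Two inner tokens never conflict, by the choice of $\theta$ and of the given motion.

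At stage $L+m$, every token stands on an agent whose status in $X$ is its own, since $X$ and $Z$ agree outside $\Lambda$. Reverse the motion and start from $X$. At each stage, give an occupied agent the status of its tokens, and let every other agent copy an arbitrary neighbor. This is a sequence of successors from $X$ to $Z$. All its frontiers are finite by (i), so it has positive probability. \qed

\paragraph{Proof of Proposition~\ref{pro:store}.}
In a regular network, counting links gives $|\Gamma(S)|\ge|S|$ for all finite $S$. Hall's theorem then provides an injective storing function on any finite domain. A perfect matching also provides one.

A locally finite bipartite graph has a perfect matching if $|\Gamma(S)|\ge|S|$ for every finite subset $S$ of either side. This is Hall's theorem combined with compactness and the Cantor--Bernstein argument; see \citet[Section~8.4]{die05}. So a tree without a perfect matching has a finite subset $S$ of one side with $|\Gamma(S)|<|S|$. Take $S$ minimal.

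Each agent of $\Gamma(S)$ has at least two neighbors in $S$, since otherwise we could remove its neighbor from $S$. The forest induced on $S\cup\Gamma(S)$ has at most $|S|+|\Gamma(S)|-1$ links, and minimality gives $|S|=|\Gamma(S)|+1$. Hence each agent of $\Gamma(S)$ has exactly two neighbors in $S$. As there is no cycle, we can assign statuses on $S$ so that these two neighbors always differ. A storing function for this pattern would inject $S$ into $\Gamma(S)$, which is impossible. \qed

\section{Proof of Theorem~\ref{th:reach}}\label{appB}

Since motions are reversible, we may start from the target pattern. We first move its tokens onto a ray, in about $3R$ stages. We then bring them back and merge them into two tokens, in about $4R$ stages. In Sections~\ref{sec:evac} and~\ref{sec:merge} the network is bipartite.

\subsection{From a pattern to a ray}\label{sec:evac}

Let $(r_i)_{i\ge0}$ be a ray with $r_0=o$ and $d(o,r_i)=i$. One exists by K\H{o}nig's infinity lemma.

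\begin{lemma}\label{lem:evac}
Let $p$ be a storable pattern on one side, with domain in $B(o,R)$, and let $k\ge0$. Then $p\lk{3R+8+k}p'$ for some pattern $p'$ with domain in $\{r_i: k\le i\le k+4R+10\}$.
\end{lemma}

\begin{proof}
Put $\pi(r_i)=r_{i+1}$. For $x$ off the ray, let $\pi(x)$ be a neighbor of $x$ closer to $o$. The iterates of $\pi$ from an agent $x$ first meet the ray at some $r_a$, after $b\ge0$ steps, and $a+b=d(o,x)$. Set
\[
h(x)=M+b-a ,
\]
where $M\in\{R+1,R+2\}$ is chosen so that $h$ is even on the side of $p$ and odd on the other side. Then $h(\pi(x))=h(x)-1$ and $h(r_i)=M-i$. Also, $0\le h\le2M$ on $B(o,R+1)$.

Let $\theta$ be a storing function for $p$. For $x$ in the domain of $p$, let $z$ be whichever of $x,\theta(x)$ has the smaller value of $h$, and let $j=h(z)$. Choose $\tau\in\{j,j+2\}$ with
\[
\tau+j\equiv2p(x)\pmod4 .
\]
The token of $x$ oscillates between $x$ and $\theta(x)$ until stage $\tau$. By parity it is then at $z$, and from there it follows $\pi$.

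Suppose that this token is at an agent $y$ at stage $t$. Then $t\equiv h(y)\pmod 2$, so there are two cases.
\begin{itemize}
\item $t\le h(y)$. Then $t\le\tau$, because $t>\tau$ would give $h(y)<j\le\tau<t$. So $y=x$ if $t$ is even, and $y=\theta(x)$ if $t$ is odd.
\item $t\ge h(y)+2$. Then $t\ge\tau$, because $t<\tau$ would give $h(y)\ge j\ge\tau-2>t-2$. So $t+h(y)=\tau+j\equiv2p(x)\pmod4$.
\end{itemize}
Which case applies depends only on $(y,t)$. Two tokens at $y$ at stage $t$ therefore have the same status: in the first case because $\theta$ is a storing function, and in the second by the congruence. So we have defined a motion.

Each token is on the ray by stage $\tau+R+1\le2M+R+3\le3R+7$. At stage $n=3R+8+k$ it is at $r_i$, where $i=n+M-(\tau+j)$. Since $0\le\tau+j\le4M+2$, we get $k\le i\le k+4R+10$.
\end{proof}

\subsection{From the ray to two agents}\label{sec:merge}

A \emph{fork} consists of a ray $(u_i)_{i\ge0}$ and agents $s_0,s_1,s_0',s_1'$ off this ray, such that $s_0\ne s_1$ and $u_0\sim s_c\sim s_c'$ for $c=0,1$. We allow $s'_0=s'_1$.

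\begin{lemma}\label{lem:fork}
If the network is not a caterpillar, there are a fork and integers $k,l\ge0$ with $u_{l+i}=r_{k+i}$ for all $i\ge0$.
\end{lemma}

\begin{proof}
The network has a finite subgraph $H$ which is either a cycle, or a center with three otherwise disjoint legs of length two. Indeed, if not, it is a tree whose non-leaves form an infinite connected graph with degrees at most two, so it is a caterpillar.

Take a tail of $(r_i)$ disjoint from $H$. Follow a shortest path from $H$ to this tail, and then follow the tail. The resulting ray meets $H$ only at its first agent.

If $H$ is a cycle, its length is at least four. Let $s_0,s_1$ be the neighbors of that first agent on the cycle, and $s_0',s_1'$ their other neighbors on the cycle. If $H$ has three legs, extend the ray backward to the center, along one leg if necessary, and use two other legs for $s_0,s_0'$ and $s_1,s_1'$.
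\end{proof}

Fix such a fork, and let $\sigma$ be the pattern given by $\sigma(s_0)=0$ and $\sigma(s_1)=1$.

\begin{lemma}\label{lem:merge}
Let $p$ be a nonempty storable pattern on one side, with domain in $B(o,R)$. Let $\sigma_p$ be the restriction of $\sigma$ to the agents $s_c$ such that $p$ uses status $c$. Then $p\lk{m}\sigma_p$ for some $m\le7R+k+l+19$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:evac}, after $3R+8+k$ stages the tokens occupy agents $u_i$ with $i\le l+4R+10$. Now let them all travel toward $u_0$, one step per stage. A token of status $c$ which arrives at $u_0$ goes next to $s_c$, and is from then on called \emph{collected}.

Collected tokens move as follows. Suppose that they stand on their agents $s_0,s_1$. Let $c$ be the common status of the travelling tokens about to arrive at $u_0$, with $c=0$ if there are none. The collected tokens of status $c$ go to $u_0$ and back. Those of status $1-c$ go to $s'_{1-c}$ and back.

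The travelling tokens move in parallel, $u_0$ holds one status at a time, and $s_0,s_1,s_0',s_1'$ are off the ray. So there is no conflict. After at most $l+4R+11$ further stages the last token is collected, and the motion displays $\sigma_p$.
\end{proof}

\subsection{Proof of part (i)}

Necessity was noted before the theorem. Sufficiency rests on the following statement.

\medskip
\noindent\emph{Claim.} Consider a bipartite network which is not a caterpillar, an agent $o$, a side $P$ and a map $\xi:P\to\{0,1\}$. There is $C\ge 1$ with the following property. Let $n\ge7R+C$, and let $q$ be a storable pattern with domain in $P^n\cap B(o,R)$, using only statuses taken by $\xi$. Then $p\lk{n}q$ for some finite restriction $p$ of $\xi$.
\medskip

If $\xi$ is constant or $q$ is empty, arbitrary walks of length $n$ ending at the agents of $q$ will do. Suppose otherwise.

Then $\xi$ has a storable restriction $p_0$ to two agents of different statuses. Indeed, such a pair fails to be storable only if it consists of two leaves with a common neighbor. Suppose that all such pairs fail, and fix one, with common neighbor $y$. Every agent of $P$ differs in status from one member of that pair, and so is adjacent to $y$. This is impossible because $P$ is infinite.

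Lemma~\ref{lem:merge} gives $p_0\lk{m_0}\sigma$ for some $m_0$ independent of $q$. Discarding the tokens whose status is not used by $q$, we get $p\lk{m_0}\sigma_q$ for a restriction $p$ of $p_0$. The same lemma gives $\sigma_q\lk{m}q$ with $m\le7R+k+l+19$. Put $C=m_0+k+l+19$. Then $m_0+m\le n$. These two numbers have the same parity, because $p$ lies on $P$ and $q$ on $P^n$. Repeating $q\lk{2}q$ proves the claim.

\paragraph{Bipartite networks.} For each side $P$, apply the claim to $\omega|_P$ and to the restriction of $q$ to $P^n$. The two motions occupy different sides at every stage, so their union is a motion. Lemma~\ref{lem:motion} concludes.

\paragraph{Nonbipartite networks.} Consider the double cover, with agents $\cX\times\{0,1\}$ and links $(x,i)\sim(y,1-i)$ for $x\sim y$. It is bipartite. Let $\lambda$ be the length of an odd closed walk through $o$. Then $(x,0)$ and $(x,1)$ are both within distance $d(o,x)+\lambda$ of $(o,0)$, so the cover is connected. An odd cycle lifts to a cycle, so the cover is not a caterpillar.

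Copy $\omega$ onto $\cX\times\{0\}$ and $q$ onto $\cX\times\{n\bmod2\}$. The copy of $q$ is storable and lies within distance $R+\lambda$ of $(o,0)$. The claim gives a motion in the cover as soon as $n\ge7(R+\lambda)+C$. At each stage its tokens lie on one side, on which the projection to $\cX$ is injective. Hence it projects to a motion, and Lemma~\ref{lem:motion} concludes. \qed

\subsection{Proof of part (ii)}

Let $T$ be the tree made of three rays issuing from $o$. The network is obtained by attaching one leaf $\ell(v)$ to each $v\in T$. It has a perfect matching and is not a caterpillar. Let $o$ and $\ell(o)$ be the only active agents of $\omega$. Put $\rho=R-1\ge2$. For $v\in T$ with $d(o,v)\le\rho$, the pattern $q_R$ gives status $d(o,v)\bmod2$ to both $v$ and $\ell(v)$.

Consider a sequence of successors $\omega=\omega_0,\dots,\omega_n$ with $\omega_n\in q_R^+$. For $v\in T$, put
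\[
\eta_t(v)=\begin{cases}\omega_t(v)&\text{if }d(o,v)\equiv t\pmod2,\\ \omega_t(\ell(v))&\text{otherwise.}\end{cases}
\]
Say that $v$ \emph{switches} at stage $t$ if $\eta_t(v)\ne\eta_{t-1}(v)$. A leaf copies its only neighbor, so $v$ can switch at stage $t$ only if $d(o,v)\equiv t\pmod 2$. In particular, neighbors in $T$ never switch together, and $o$ switches only at even stages. If $v$ switches at stage $t$, it has not copied its leaf. Hence $\eta_t(v)=\eta_{t-1}(u)=\eta_t(u)$ for some neighbor $u$ of $v$ in $T$.

Let $\Phi_t$ be the number of links of $T$ whose endpoints differ under $\eta_t$. A switch removes at least one such link. So it cannot increase $\Phi$ at an agent with two neighbors in $T$, and it increases $\Phi$ by at most one at $o$. Since $\Phi_0=3$ and $\Phi_n\ge3\rho$, the agent $o$ switches at least $3\rho-3$ times. Its last switch occurs at a stage $t^*\ge6\rho-6$.

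Now suppose that $t\ge1$ and that $\eta_t$ equals $d(o,\cdot)\bmod2$ up to distance $j\ge1$ from $o$. Each $v\in T$ within distance $j-1$ differs from all its neighbors in $T$, so it has not switched at stage $t$. Thus $\eta_{t-1}$ has the same form up to distance $j-1$. Starting from $t=n$ and $j=\rho$, we see that $o$ does not switch at any stage $t>n-\rho$. Therefore
\[
n\ge t^*+\rho\ge7\rho-6=7R-13 .
\]
This proves (ii). \qed

\section{Proof of Theorem~\ref{th:cat}}\label{appC}

\begin{lemma}\label{lem:word}
On a caterpillar, let $p$ and $q$ be nonempty storable patterns, each on one side. Then $p\lk{n}q$ for some $n\geq 0$ if and only if they have the same word.
\end{lemma}

\begin{proof}
Along a motion from $p$ to $q$, every displayed pattern is storable and lies on one side. Hence tokens of different statuses always have different positions. A position changes by at most one per stage. Two such tokens could therefore exchange their order only by exchanging positions $i$ and $i+1$ in one stage. They would then stand on $v_i$ and $v_{i+1}$, which are on different sides. So the order of any two tokens of different statuses is preserved. The word is the longest alternating sequence spelled by tokens of increasing positions, so it is preserved too.

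For the converse, use Lemma~\ref{lem:evac} with the ray $(v_i)_{i\ge0}$ to bring $p$ onto the spine, at positions $i_1<\dots<i_m$ of equal parity. Suppose that $i_{j+1}-i_j\ge4$, or that these two positions carry the same status. Move the tokens at $i_1,\dots,i_j$ two steps to the right, while the others step right and come back. This is a motion, and it reduces the distance between the extreme tokens by two.

After finitely many such operations, the tokens spell the word of $p$ at positions $i,i+2,i+4,\dots$ for some $i$. Do the same for $q$. The two resulting patterns are translates along the spine, and a parallel motion links them.
\end{proof}

Assume (a). Lemma~\ref{lem:motion} gives a motion of length $n\ge1$ from a pattern of $\omega$ to $q$, and both are storable. Split its tokens according to their initial side. Lemma~\ref{lem:word} then gives (c), empty patterns having the empty word.

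Assume (c). For each side $P$ such that the restriction of $q$ to $P^{n_0}$ is nonempty, Lemma~\ref{lem:word} gives a motion to this restriction from a pattern of $\omega$ on $P$. Its length has the parity of $n_0$, and it can be increased by any even number. The two motions occupy different sides at every stage, so Lemma~\ref{lem:motion} gives (b). Finally, (b) implies (a). \qed

\section{Proof of Theorem~\ref{th:irr}}\label{appD}

\paragraph{Sufficiency in (i) and (ii).}
Let $\omega,\omega'\in\cA$, and let $q$ be a pattern of $\omega'$. Enlarge $q$ so that, on each part, it shows every status that $\omega'$ has there. Let $n_0\in\{0,1\}$ be such that, for each part $P$, the profile of $\omega$ on $P$ is that of $\omega'$ on $P^{n_0}$. We claim that
\begin{equation}\label{eq:all}
K^n(\omega,q^+)>0\quad\text{for all large }n\equiv n_0\pmod2 .
\end{equation}
If the network is not a caterpillar, this is Theorem~\ref{th:reach}. In the remaining case, it is a one-way caterpillar and each side is constant or mixed in $\omega$. On a mixed side both statuses occur at arbitrarily large positions, so $\omega$ has patterns with every possible word, and they are storable by assumption. If $\omega$ is constant on $P$, then $\omega'$ has the same constant status on $P^{n_0}$. So Theorem~\ref{th:cat} gives \eqref{eq:all}.

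On the event $\omega_n\in q^+$, the configuration $\omega_n$ almost surely has the profile of $\omega'$. Indeed, by Lemma~\ref{lem:pers} the entries $0$ and $\infty$ are carried over, and an entry $F$ can only become $F$ or $0$. The choice of $q$ excludes $0$. Hence $K^n(\omega,\cA\cap q^+)>0$.

\paragraph{Necessity in (i) and (ii).}
Since $\cA$ is infinite and invariant under exchange of the sides, each part is nonconstant in some element of $\cA$. Any pattern on such a part can be completed without changing the profile.

If some pattern is not storable, then its restriction $q$ to one of the parts is not storable, because storing functions on different sides have disjoint ranges. The cylinder $q^+$ meets $\cA$ and is not reachable. So the storing property is necessary.

Now let the network be a caterpillar with the storing property. Assume that $\cA$ is transient or that the caterpillar is two-way. Then some $\omega\in\cA$ has a nonconstant side $P$ on which its patterns have words of bounded length, say at most $N$ with $N\geq 2$. If $\cA$ is transient, take a side with an entry $F$. Otherwise, take a mixed side and make its agents active exactly at positive positions.

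Choose a pattern $q$ with a word longer than $N$ on each side where $\omega$ is nonconstant, and with no agent on a constant side. Then $q^+$ meets $\cA$. If both sides are nonconstant, condition (c) of Theorem~\ref{th:cat} fails at $P$ for both parities. If one side is constant, neither side of $\omega$ carries the long word. In both cases $q^+$ is not reachable from $\omega$.

\paragraph{Proof of (iii).}
Reachability of all singletons implies local irreducibility, and $\phi$-irreducibility because $\cA$ is countable. Conversely, let $\cA$ be locally irreducible, so that the condition of (i) or (ii) holds. Let $\omega,\omega'\in\cA$. By the proof of sufficiency and by countability, some configuration $\omega''$ with the profile of $\omega'$ is reachable from $\omega$. No part is mixed, so $\omega''$ has a finite frontier and $\omega''\approx\omega'$. Apply \eqref{eq:all} to $\omega''$ and $\omega'$ with $n_0=0$. Proposition~\ref{pro:exact}(ii) then shows that $\{\omega'\}$ is reachable from $\omega''$. \qed

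\section{Proof of Theorem~\ref{th:phi} and Corollary~\ref{cor:phi}}\label{appE}

\subsection{Infinite frontiers}

Fix $n\ge0$, and let $f_v(Z)=K^n(Z,\{\omega:\omega(v)=1\})$. This depends only on the restriction of $Z$ to $B(v,n)$. We first show that the random choices made at the frontier still have an effect $n$ stages later. This needs an argument, because $A$ need not be strictly increasing.

\begin{lemma}\label{lem:var}
There is $\delta_n>0$ such that, for every $X$ and every $x\in\partial X$, some $v\in B(x,1)$ satisfies $\Var f_v(Z)\ge\delta_n$ when $Z$ has law $K(X,\cdot)$.
\end{lemma}

\begin{proof}
Pick $y\in\Gamma(x)\cap X$. Run an upper copy of the process from $\clo X$ and a lower copy from $\inte X$, with the same variables in \eqref{eq:dyn}. Consider the event that, for $1\le t\le n$, we have $U_t>1-\varepsilon$ on $\Gamma(x)$ when $t$ is odd, and $U_t<\varepsilon$ on $\Gamma(y)$ when $t$ is even. It has probability at least $\varepsilon^{\gamma n}$. On this event, induction on $t\le n$ gives:
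\begin{itemize}
\item at even stages, all of $\Gamma(y)$ is active in the upper copy, and $x$ is inactive in the lower copy;
\item at odd stages, $y$ is active in the upper copy, and all of $\Gamma(x)$ is inactive in the lower copy.
\end{itemize}
Take $v=x$ if $n$ is even, and $v=y$ if $n$ is odd. The two copies are always ordered, and on this event they differ at $v$ at stage $n$. Hence
\[
f_v(\clo X)-f_v(\inte X)\ge\varepsilon^{\gamma n}.
\]

The ball $B(v,n)$ has at most $b=\gamma^{n+1}$ agents. On this ball, $Z$ agrees with $\clo X$ with probability at least $\varepsilon^b$, and likewise with $\inte X$. If $Z'$ is an independent copy of $Z$, then
\[
\Var f_v(Z)=\tfrac12\EE\big(f_v(Z)-f_v(Z')\big)^2\ge\varepsilon^{2b+2\gamma n}.\qedhere
\]
\end{proof}

\paragraph{Proof of Theorem~\ref{th:phi}(i).}
Start the process from $X$. Since $\partial X$ is infinite, Lemma~\ref{lem:var} gives agents $w_1,w_2,\dots$ with pairwise disjoint balls $B(w_i,n)$ and with $\Var f_{w_i}(\omega_1)\ge\delta_n$. Put $g_i(Z)=f_{w_i}(Z)-\EE f_{w_i}(\omega_1)$, and
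\[
\mathcal N_n(Z)=\Big\{\omega\in\Omega:\ \frac1N\sum_{i=1}^Ng_i(Z)\,\omega(w_i)\text{ does not tend to }0\text{ as }N\to\infty\Big\}.
\]
The condition defining this set is jointly measurable in $(Z,\omega)$.

For a fixed $\omega$, the variables $g_i(\omega_1)\omega(w_i)$ are independent, centered and bounded by $1$. By the strong law of large numbers, $\omega\notin\mathcal N_n(\omega_1)$ almost surely. As $\phi$ is $\sigma$-finite, Tonelli's theorem gives $\phi(\mathcal N_n(\omega_1))=0$ almost surely.

On the other hand, $g_i(\omega_1)\omega_{n+1}(w_i)$ is a function of the variables $U_t(u)$ with $u\in B(w_i,n)$. These products are therefore independent, and they are bounded by $1$. By the Markov property, their means are
\[
\EE\big[g_i(\omega_1)f_{w_i}(\omega_1)\big]=\Var f_{w_i}(\omega_1)\ge\delta_n .
\]
The strong law now gives $\omega_{n+1}\in\mathcal N_n(\omega_1)$ almost surely.

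Thus, for $K(X,\cdot)$-almost every $Z$, the set $\mathcal N_n(Z)$ is $\phi$-null and has full measure under $K^n(Z,\cdot)$. There are countably many values of $n$, so (i) follows. \qed

\medskip

We shall use the following consequence:
\begin{equation}\label{eq:fin}
\text{if $\cA$ is $\phi$-irreducible, $X\in\cA$ and $K(X,\cA)>0$, then $\partial X$ is finite.}
\end{equation}
Otherwise, some $Z\in\cA$ would have the property just proved for all $n$. The set $\cA\setminus\bigcup_n\mathcal N_n(Z)$ would then have positive measure without being reachable from $Z$.

\subsection{Finite frontiers}

Two agents joined by a walk of even length that avoids $\partial X$ have the same status in $X$. So, in a bipartite network,
\begin{equation}\label{eq:const}
\text{$X$ is constant on each side of any connected set disjoint from $\partial X$.}
\end{equation}

\paragraph{Proof of Theorem~\ref{th:phi}(ii).}
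Call $W\in\cC(X)$ \emph{reduced} if it satisfies (C2) and if, on a caterpillar, its storable patterns on one side have words of length at most $2$. Every successor of a reduced configuration is in the core. Indeed, (C1) holds for any successor. Moreover, each successor has positive probability, so (C2) follows from Lemma~\ref{lem:pers} and (C3) from Theorem~\ref{th:cat}. Elements of the core are reduced, so the core is absorbing.

To see that the core is nonempty, it suffices to find a reduced $W\approx X$. If the network is not a caterpillar, remove from each part any status that occurs there finitely often. On a caterpillar, \eqref{eq:const} shows that on each side $X$ is eventually constant in each infinite direction of the spine. If there are two directions and their statuses differ, let $W$ change status exactly once along that side. Otherwise, let $W$ be constant on that side.

Now let $W\in\cC(X)$ be arbitrary and $Z\in\cC^*(X)$. Replacing $W$ by a successor if necessary, we may assume that $W\approx Z$. Let $q$ be a pattern of $Z$. It is storable by (C1). By (C2), each status that $Z$ has on a part also occurs in $W$ on that part. If the network is not a caterpillar, Theorem~\ref{th:reach} gives $K^m(W,q^+)>0$ for large even $m$.

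On a caterpillar, we get the same conclusion from Theorem~\ref{th:cat}. Words of length at most one are present in $W$ by the previous remark. Suppose that $q$ has the word $01$ on a side, the case $10$ being symmetric. By (C1) and (C3), on that side all inactive agents of $Z$ have smaller positions than all active ones. By (C2), we can pick one agent of each status outside $W\triangle Z$. They form a storable pattern of $W$ with word $01$.

In all cases, Proposition~\ref{pro:exact}(ii) shows that $\{Z\}$ is reachable from $W$. \qed

\paragraph{Proof of Theorem~\ref{th:phi}(iii).}
Suppose that the condition holds. Every $\cB\subseteq\cA$ of positive measure contains an element of the core, so it is reachable from all of $\cA$ by (ii).

Conversely, let $\cA$ be a $\phi$-irreducible class. By \eqref{eq:fin}, every $X\in\cA$ has a finite frontier. The set $\cA\setminus\cC(X)$ is not reachable from $X$, so it is $\phi$-null. Since $\phi(\cA)>0$ and distinct sets $\cC(X)$ are disjoint, $\cC(X)$ is the same for all $X\in\cA$. Hence $\cA\subseteq\cC(X)$. As $\cA$ is absorbing, it contains the core by (ii). The set $\cA\setminus\cC^*(X)$ is not reachable from the core, so it is $\phi$-null. \qed

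\paragraph{Proof of Corollary~\ref{cor:phi}.}
(i) Let $\cA$ be an uncountable basic set. Choose $X\in\cA$ whose active agents in one mixed part are at mutual distances at least $3$. Each of them has a neighbor of degree at least two, because the network is infinite and connected. That neighbor belongs to $\partial X$, so $\partial X$ is infinite.

The profile of $X$ has at most one entry $F$. If there is one, the corresponding status passes to a neighbor with positive probability. By Lemma~\ref{lem:pers}, $K(X,\cA)>0$. So \eqref{eq:fin} shows that $\cA$ is not $\phi$-irreducible.

\smallskip

(ii) Fix a finite set whose deletion leaves $e$ infinite components. If $\partial X$ is finite, then deleting $\partial X$ as well leaves exactly one infinite component inside each of them, and it is cofinite there. By \eqref{eq:const}, $X$ is equivalent to a configuration which is constant on each side of each of the $e$ components. Conversely, all such configurations have a finite frontier. So there are $4^e$ classes for $\approx$ with finite frontier.

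The involution $\clo$ exchanges the statuses of the two sides in each component, and thus fixes $2^e$ classes. It has $(4^e+2^e)/2$ orbits, and each of them gives one core. \qed

\end{document}
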